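# WHICH FUNCTIONS ARE THE VALUE-AT-RISK OF A PORTFOLIO?

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed level, the value-at-risk (VaR) of a long-only portfolio of $k$ assets is a function of the portfolio weights. We ask which functions arise if the distribution of the returns is arbitrary, with no moment condition. For an integer $m\ge1$, every $m$ times continuously differentiable function arises if and only if $k\le 2m$. For $1<p<\infty$, every continuous function in the Sobolev space $H^{s,p}$ arises if and only if $s\ge 1+(k-2)/\min(p,2)$. For an infinitely differentiable function, bounded returns suffice. One may then also prescribe the expected returns and, up to a positive factor and an additive constant, any strictly convex quadratic function as the conditional value-at-risk (CVaR). Finally, every infinitely differentiable function with positive definite Hessian is a CVaR function.

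**Keywords:** Value-at-Risk, Conditional Value-at-Risk, Portfolio optimization, Radon transform, Discrepancy

## Introduction

Consider $k\ge2$ assets with random return vector $\xi$, and let $\Delta=\{x\ge0: x^T\mathbb 1=1\}$ be the set of portfolios. A level $\alpha\in(0,1)$ is fixed throughout. The *VaR function* of $\xi$ is

$$\mathrm{VaR}(x)=\min\{a:\ \mathbb P\{-x^T\xi\le a\}\ge\alpha\},\qquad x\in\Delta. \tag{1}$$

If $\xi$ is integrable, its *CVaR function* is

$$\mathrm{CVaR}(x)=\min_a\Big\{a+\frac1{1-\alpha}\mathbb E[-x^T\xi-a]^+\Big\}, \tag{2}$$

and the minimum is attained at $a=\mathrm{VaR}(x)$ (Rockafellar and Uryasev (2000); Pflug (2000), Proposition 1).

Pflug (2000) collects the properties of the two risk measures and the relations between them. He points out that minimizing (2) is a convex problem, whereas (1) may have several local minima. We ask the converse question: given a function on $\Delta$, is it the VaR function of some $\xi$?

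The answer depends on the number of assets. For an integer $m\ge1$, all functions in $C^m(\Delta)$ are VaR functions exactly when $k\le2m$. Thus the values of VaR at finitely many portfolios obey no relation at all. Nevertheless, already for three assets there are continuously differentiable functions which no distribution produces, however heavy its tails. Section 1 proves this and finds the exact threshold in every Sobolev scale with $1<p<\infty$. Sections 2 and 3 treat infinitely differentiable functions, bounded returns and CVaR.

The work on VaR known to us goes from the distribution to the function. See Gouriéroux, Laurent and Scaillet (2000) for its derivatives, Gaivoronski and Pflug (2005) for the irregularity of its empirical version, Kong and Mizera (2012) for directional quantiles, and Gach and Hochgerner (2026) for its shape at extreme levels. CVaR functions are support functions of zonoid trimmed regions, also called metronoids (see Molchanov and Turin (2021)). Huang and Slomka (2019) study how well such sets approximate a given convex body, while we ask for equality.

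Technically, the closest result is Theorem 1 of Mao, Siegel and Xu (2024). It implies that functions in $H^{(d+1)/2,2}$ on a ball in $\mathbb R^d$ are signed mixtures of indicators of half-spaces. We use their Radon transform argument. For VaR, however, the mixture must be positive, and the sets to be mixed are curved and depend on the prescribed function. Our negative result borrows the idea of jittered sampling from discrepancy theory (see Beck and Chen (1987)).

Put $d=k-1$ and identify $\Delta$, by an affine map, with a simplex in the unit ball of $\mathbb R^d$. The loss $-x^T\xi$ becomes a random affine function $L(x)$. Choosing the law of $\xi$ is the same as choosing a probability measure on the $k$-dimensional space $\mathcal A$ of affine functions.

We first remove the level and the normalization from the problem. Let $f$ be continuous on $\Delta$, let $\mu$ be a finite positive measure on $\mathcal A$, and let $\beta\ge0$. We say that $(\mu,\beta)$ *represents* $f$ if

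$$\mu\{L(x)>f(x)\}\le\beta<\mu\{L(x)>t\}\qquad\text{for all } x\in\Delta,\ t<f(x). \tag{3}$$

If $\mu$ has compact support, we put

$$h_\mu(x)=\beta f(x)+\int[L(x)-f(x)]^+\,d\mu(L).$$

The sum of two pairs representing $f$ again represents $f$, and the functions $h_\mu$ add.

**Proposition 1.** Let $(\mu,\beta)$ represent $f$. Let $P_+$ and $P_-$ be probability measures carried by $\{L>f\text{ on }\Delta\}$ and $\{L<f\text{ on }\Delta\}$ respectively. For small $\lambda>0$,

$$P=\lambda\mu+\gamma_+P_++\gamma_-P_-,\qquad \gamma_+=1-\alpha-\lambda\beta,\quad \gamma_-=\alpha+\lambda\beta-\lambda\mu(\mathcal A),$$

is a probability measure with VaR function $f$. If $\mu$ has compact support and $P_\pm$ are point masses at $L_\pm$, then

$$(1-\alpha)\,\mathrm{CVaR}=\lambda h_\mu+\gamma_+L_+. \tag{4}$$

**Proof.** Both $\gamma_\pm$ are positive for small $\lambda$. By (3), $P\{L(x)>f(x)\}\le1-\alpha<P\{L(x)>t\}$ for $t<f(x)$, so $\mathrm{VaR}=f$. Inserting $a=f(x)$ in (2) gives (4). □

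For example, every continuous convex $f$ is a VaR function. Write $f$ as the supremum of affine functions $L_1,L_2,\dots$, give $L_j$ the mass $2^{-j}$, and take $\beta=0$.

## 1. THE SMOOTHNESS THRESHOLD FOR VAR

For $1<p<\infty$, let $H^{s,p}$ be the space of restrictions to $\Delta$ of the Sobolev (Bessel potential) space $H^{s,p}(\mathbb R^d)$, with the quotient norm. For $p=\infty$, let $H^{s,\infty}$ stand for $C^s(\Delta)$, the Hölder space if $s$ is not an integer. Let $X^{s,p}$ be the closure of the polynomials in the Banach space $H^{s,p}\cap C(\Delta)$. Put

$$s_p=1+\frac{k-2}{\min(p,2)}.$$

In particular, $s_p=k/2$ for $p\ge2$.

**Proposition 2.**

(i) Let $1<p<\infty$ and $s\ge s_p$. Then every $f\in H^{s,p}$ is continuous and is the VaR function of a return vector with a density.

(ii) Let $1<p\le\infty$ and $0<s<s_p$. There is a meagre set $E\subset X^{s,p}$ with the following property: if $f\in X^{s,p}\setminus E$ coincides with a VaR function on an open convex set $U\subset\Delta$, then $f$ is convex on $U$. In particular, $X^{s,p}$ contains functions which are not VaR functions.

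(iii) All functions in $C^s(\Delta)$ are VaR functions if $s>k/2$, but not if $0<s<k/2$. For an integer $m\ge1$, all functions in $C^m(\Delta)$ are VaR functions if and only if $k\le2m$.

The example after Proposition 1 explains the exception for convex functions in (ii). Part (iii) follows from (i) and (ii), because $C^s(\Delta)\subset H^{k/2,2}$ if $s>k/2$ or if $s=k/2$ is an integer. We prove (i) in Section 1.1 and (ii) in Section 1.2.

### 1.1 CONSTRUCTION OF THE DISTRIBUTION

Let $\Sigma$ be the unit sphere of $\mathbb R^d$ (two points if $d=1$), and let $I=\Sigma\times[-2,2]$. For real $u\in C_c^\infty(\mathbb R^d)$ with Fourier transform $\hat u$, put

$$g_u(\omega,t)=\frac1{2(2\pi)^d}\int_{\mathbb R}|\rho|^{d-1}\hat u(\rho\omega)e^{i\rho t}\,d\rho. \tag{5}$$

This function is real and smooth, and $g_u(-\omega,-t)=g_u(\omega,t)$. Fourier inversion in polar coordinates gives

$$u(x)=\int_\Sigma g_u(\omega,\omega\cdot x)\,d\omega. \tag{6}$$

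The next estimate is not new. For $p=2$ it is the one used by Mao, Siegel and Xu (2024). For $L^p$ estimates of this kind see Strichartz (1981).

**Proposition 3.** For $1<p\le2$,

$$\|\partial_tg_u\|_{L^1(I)}\le C\|u\|_{H^{s_p,p}(\mathbb R^d)}.$$

**Proof.** Let $\mathcal Rv(\omega,t)$ be the integral of $v$ over the hyperplane $\omega\cdot x=t$, and let $|D|^z$ be the Fourier multiplier with symbol $|\zeta|^z$. Consider the analytic family $e^{z^2}\mathcal R|D|^{z(d-1)/2}$.

On $\operatorname{Re}z=1$ it is uniformly bounded from $L^2(\mathbb R^d)$ to $L^2(\Sigma\times\mathbb R)$, by Plancherel's theorem. On $\operatorname{Re}z=0$ it is uniformly bounded from the real Hardy space to $L^1$. Indeed, $|D|^{iy}$ maps the Hardy space to $L^1$ with a norm growing polynomially in $y$, and $\mathcal R$ is bounded on $L^1$. By the interpolation theorem of Fefferman and Stein (1972), a family with these two bounds is bounded on $L^p$ at $z=2-2/p$. That is,

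$$\|\mathcal R|D|^{(d-1)(1-1/p)}v\|_p\le C\|v\|_p.$$

Now $\partial_tg_u$ is a constant multiple of $\sum_j\omega_j\mathcal R|D|^{d-1}\partial_ju$. Apply the estimate to $v=|D|^{(d-1)/p}\partial_ju$, note that $s_p=1+(d-1)/p$, and use Hölder's inequality on $I$. □

Since $\Delta$ is bounded, $H^{s,p}\subset H^{s,2}$ for $2<p<\infty$. It therefore suffices to prove (i) for $X=H^{s_p,p}$ with $1<p\le2$. As $s_p>d/p$, the space $X$ embeds in $C(\Delta)$ and multiplication is continuous on $X$ (Strichartz (1967)). Also $C^k(\Delta)$ embeds in $X$.

Fix $f\in X$ and write

$$T\mu(x)=\mu\{L(x)>f(x)\}.$$

We look for a positive measure $\mu$ such that $T\mu$ is constant.

**Proposition 4.** There is a constant $C$ with the following property. For every $u\in X$ and $\eta>0$ there are an absolutely continuous positive measure $\mu$ and a number $c$ such that $T\mu\in X$ and

$$\mu(\mathcal A)\le C\|u\|_X+\eta,\qquad \|T\mu-u-c\|_X\le\eta.$$

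**Proof.** By density, it is enough to treat $u\in C_c^\infty(\mathbb R^d)$ and to bound the mass in terms of the norm of $u$ on $\mathbb R^d$. For a function $w$ on $I$, put

$$u_w(x)=\int_\Sigma\int_{-2}^{\omega\cdot x}w(\omega,t)\,dt\,d\omega.$$

By (6), $u_w-u$ is constant on $\Delta$ if $w=\partial_tg_u$. Take instead a polynomial $w$ which approximates $\partial_tg_u$ uniformly on $I$, together with its first $k$ derivatives in $t$. Then $u_w-u$ is as close to a constant in $X$ as we please.

Next take a polynomial $v>|w|$ which is uniformly close to $|w|$ on $I$. By Proposition 3 we can achieve $\int_Iv\le C\|u\|+\eta$. The polynomials $w_\pm=(v\pm w)/2$ are positive on $I$.

Let $\mu_\varepsilon$ be the sum of the images of the two measures $w_\pm\,dt\,d\omega$ under the respective maps

$$(\omega,t)\mapsto L,\qquad L(x)=\pm(\omega\cdot x-t)/\varepsilon.$$

Its mass is $\int_Iv$. If $\varepsilon\|f\|_\infty\le1$, then $T\mu_\varepsilon(x)=\Phi(x,\varepsilon f(x))$, where

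$$\Phi(x,a)=\int_\Sigma\Big[\int_{-2}^{\omega\cdot x-a}w_+\,dt+\int_{\omega\cdot x+a}^2w_-\,dt\Big]d\omega.$$

The function $\Phi$ is a polynomial, and $\Phi(\cdot,0)-u_w$ is constant. Since $X$ is an algebra, $\Phi(\cdot,\varepsilon f)\to\Phi(\cdot,0)$ in $X$ as $\varepsilon\to0$.

Finally, let $\mu$ be the average of $\mu_\varepsilon$ over $\varepsilon\in[\varepsilon_0,2\varepsilon_0]$, with $\varepsilon_0$ small. It satisfies both inequalities. It is absolutely continuous because $(\omega,t,\varepsilon)$ are local coordinates on $\mathcal A$. □

**Proof of Proposition 2 (i).** Let $M=\|f\|_\infty+2$, and let $\mu_0$ be Lebesgue measure on the set of functions $a+b\cdot x$ with $|a|\le M$, $|b|\le1$. Then $u_0=T\mu_0$ is a multiple of $M-f$ and lies in $X$. Moreover,

$$\mu_0\{t<L(x)\le f(x)\}>0\qquad\text{for } t<f(x). \tag{7}$$

Given $u_j\in X$, apply Proposition 4 to $-u_j$ with $\eta=2^{-j}$. We obtain a measure $\mu_{j+1}$ and a number $c_j$ such that

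$$u_{j+1}=u_j+T\mu_{j+1}-c_j$$

has norm at most $2^{-j}$. The masses of the $\mu_j$ are summable, so $\mu=\sum_j\mu_j$ is finite and absolutely continuous.

For each $j$ the function $T(\mu_0+\dots+\mu_j)-u_j$ is constant, and $u_j\to0$ uniformly. Hence $T\mu$ is a constant $\beta$. By (7), $(\mu,\beta)$ represents $f$. Apply Proposition 1 with absolutely continuous $P_\pm$. □

The successive corrections use ever steeper affine functions, so the returns may be unbounded. For $p\le2$ this cannot be avoided: bounded returns have a Lipschitz VaR function, and $H^{s_p,p}$ contains functions which are not Lipschitz.

### 1.2 THE OBSTRUCTION

Let now $0<s<s_p$ and $X=X^{s,p}$. The idea is to cover the graph of $f$ with small peaks and pits. Every affine function which crosses the graph lies below many more peaks than pits. A quantile, on the other hand, is exceeded with the same probability at both.

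A *box* is a parallelepiped $Q\subset\Delta$ with rational vertices, together with an ordered pair $Q_0,Q_1$ of opposite facets. For a positive integer $m$, define the set of crossing functions

$$\mathcal C(f,Q,m)=\{L:\ |\nabla L|\le m,\ \ L<f-\tfrac1m\text{ on }Q_0,\ \ L>f+\tfrac1m\text{ on }Q_1\}.$$

Let $E(Q,m)$ be the set of those $f\in X$ which coincide on $Q$ with the VaR function of some distribution $P$ satisfying $P(\mathcal C(f,Q,m))\ge1/m$.

**Proposition 5.** $E(Q,m)$ is nowhere dense in $X$.

**Proof.** Let $f_0$ be a polynomial of degree at most $\nu$, where $\nu\ge1$. We show that every neighbourhood of $f_0$ meets an open set which is disjoint from $E(Q,m)$.

Put $\mathcal C=\mathcal C(f_0,Q,2m)$. Choose affine coordinates in which $Q=[0,1]^d$ and $Q_i=Q\cap\{x_1=i\}$. This replaces the norm by an equivalent one. The functions $L-f_0$, $L\in\mathcal C$, have a common Lipschitz constant $\Lambda$ on $Q$. For a large integer $n$, put

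$$N=\begin{cases}1&\text{if }p\le2,\\ n^{d-1}&\text{if }p>2,\end{cases}\qquad\quad \delta=\frac{\log n}{n\sqrt N},\qquad\quad r=n^k.$$

Constants below do not depend on $n$.

*Step 1: a random test.* Choose $N$ distinct rows $[0,1)\times\{z\}$ in $Q$ with $z\in n^{-1}\mathbb Z^{d-1}$. Let $\Gamma$ be the set of points on these rows whose first coordinate is a multiple of $1/(2nr)$. For each row, independently, draw a shift $\theta$ uniformly from the $2r$ multiples of $1/(2nr)$ in $[0,1/n)$. Call a point of the row a *peak* if $x_1\equiv\theta$, and a *pit* if $x_1\equiv\theta+1/(2n)$, modulo $1/n$. There are $nN$ peaks and $nN$ pits. Define

$$Z(L)=\#\{\text{peaks }y: L(y)\le f_0(y)+\delta\}-\#\{\text{pits }y: L(y)\le f_0(y)-\delta\}.$$

A given point of $\Gamma$ is a peak with probability $1/(2r)$, and a pit with the same probability. So the mean of $Z(L)$ over the shifts is

$$\bar Z(L)=\frac1{2r}\,\#\{y\in\Gamma:\ -\delta<L(y)-f_0(y)\le\delta\}\ \ge\ 0.$$

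Let $L\in\mathcal C$, and let $n$ be so large that $\delta<1/(2m)$. On each row $L-f_0$ has a zero. Around it, $|L-f_0|<\delta$ on an open interval of length $2\delta/\Lambda$ inside the row. For large $n$ this interval contains at least $2nr\delta/\Lambda$ points of $\Gamma$. Therefore

$$\bar Z(L)\ge Nn\delta/\Lambda=\Lambda^{-1}\sqrt N\log n\qquad\text{for } L\in\mathcal C. \tag{8}$$

*Step 2: one choice of shifts for all $L$.* On a row, each of the two sets $\{L\le f_0\pm\delta\}$ is a union of at most $\nu+1$ intervals. The number of peaks, or of pits, in an interval differs by at most one from $n$ times its length. Thus the contribution of a row to $Z(L)$ lies within $2(\nu+1)$ of a nonrandom number. By Hoeffding's inequality, the event $Z(L)<\bar Z(L)-\kappa$ has probability at most

$$\exp\Big(-\frac{\kappa^2}{8(\nu+1)^2N}\Big).$$

The random variable $Z(L)$ depends on $L$ only through its position relative to the $2|\Gamma|$ hyperplanes $\{L: L(y)=f_0(y)\pm\delta\}$, $y\in\Gamma$, in $\mathcal A$. There are $O(|\Gamma|^k)$ such positions, which is polynomial in $n$. Take $\kappa=C\sqrt{N\log n}$ with $C$ large. By the union bound we can fix the shifts so that $Z(L)\ge\bar Z(L)-\kappa$ for every $L\in\mathcal A$. With (8) we get, for large $n$,

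$$Z\ge-\kappa\ \text{ on }\mathcal A,\qquad Z\ge m\kappa\ \text{ on }\mathcal C. \tag{9}$$

*Step 3: the open set.* Let $O$ consist of all $f\in X$ such that $\|f-f_0\|_\infty<1/(2m)$, $f>f_0+\delta$ at the peaks, and $f<f_0-\delta$ at the pits. This set is open.

Suppose that $f\in O$ coincides on $Q$ with the VaR function of $P$. By (1), $P\{L(y)\le f_0(y)+\delta\}<\alpha$ at every peak, and $P\{L(y)\le f_0(y)-\delta\}\ge\alpha$ at every pit. Together with (9), this gives

$$0>\int Z\,dP\ge-\kappa+(m+1)\kappa P(\mathcal C).$$

Since $\mathcal C(f,Q,m)\subset\mathcal C$, the set $O$ is disjoint from $E(Q,m)$.

*Step 4: $O$ comes close to $f_0$.* Let $\varphi$ be smooth and supported in $\{|x|<1/4\}$, with $\varphi(0)=1$. Put

$$f_n(x)=f_0(x)+2\delta\sum_{\text{peaks }y}\varphi(n(x-y))-2\delta\sum_{\text{pits }y}\varphi(n(x-y)).$$

The $2nN$ bumps have disjoint supports, so $f_n\in O$ for large $n$. The derivatives of order $j$ of $f_n-f_0$ have $L^p$ norm $O(\delta n^j(Nn^{1-d})^{1/p})$. Interpolation between integer orders yields

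$$\|f_n-f_0\|_X\le C\delta+C\delta n^s(Nn^{1-d})^{1/p}=C\delta+Cn^{s-s_p}\log n,$$

which tends to zero. □

**Proof of Proposition 2 (ii).** The functions in $X$ which are affine on a given ball form a closed proper subspace. Let $E$ be the union of these subspaces, over all rational balls in $\Delta$, and of all the sets $E(Q,m)$. By Proposition 5, $E$ is meagre.

Let $f\notin E$ coincide on $U$ with the VaR function of $P$. For a box $Q\subset U$, the sets $\mathcal C(f,Q,m)$ increase with $m$ and have probability less than $1/m$. So they are all null sets. If $L-f$ takes both signs on $U$, then $L$ lies in one of these sets: take a thin box along a segment which joins a negative value to a positive one. Hence, almost surely, either $L\le f$ on $U$ or $L\ge f$ on $U$. Let $\pi$ be the probability of the first event.

Suppose that $\pi<\alpha$. For every $x\in U$ we have $P\{L(x)\le f(x)\}\ge\alpha$, and so

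$$P\{L\ge f\text{ on }U,\ L(x)=f(x)\}\ge\alpha-\pi>0.$$

Thus $f$ is concave on $U$. By Fubini's theorem, some affine majorant touches $f$ on a set of positive volume. This set is convex and therefore contains a ball, which contradicts $f\notin E$.

Consequently $\pi\ge\alpha$. For $x\in U$ and $t<f(x)$ we have $P\{L(x)\le t\}<\alpha$, so some affine minorant of $f$ on $U$ exceeds $t$ at $x$. Thus $f$ is the supremum of its affine minorants on $U$, and is convex there.

Finally, the nonconvex functions form a nonempty open subset of $X$. By Baire's theorem it is not contained in $E$. □

## 2. PRESCRIBING VAR AND CVAR WITH BOUNDED RETURNS

In this section "smooth" means infinitely differentiable in a neighbourhood of $\Delta$.

**Proposition 6.**

(i) Let $f$ be smooth, let $h$ be a strictly convex quadratic function on $\Delta$, and let $e\in\mathbb R^k$. There is a bounded return vector $\xi$ such that, for some constants $c>0$ and $c'$,
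$$\mathbb E\xi=e,\qquad \mathrm{VaR}=f,\qquad \mathrm{CVaR}=ch+c'.$$

(ii) Every smooth $h$ whose Hessian is positive definite on $\Delta$ is the CVaR function of a bounded return vector.

We prepare the proof as follows. Let $\mathcal K$ be the cone of all $u\in C_c^\infty(\mathbb R^d)$ with $\partial_t^2g_u>0$ on $I$. Convergence in $C_c^\infty$ means uniform convergence of all derivatives, with supports in a fixed ball. By (5), it implies uniform convergence of all $t$-derivatives of $g_u$. So membership in $\mathcal K$ is stable under small perturbations in $C_c^\infty$.

The cone $\mathcal K$ contains a function $u_*$ which equals $|x|^2$ on the unit ball. To see this, take a radial $\psi\in C_c^\infty$ equal to $|x|^2$ on that ball. Then $g_\psi$ does not depend on $\omega$, and applying the Laplacian to (6) at $x=0$ shows that $\partial_t^2g_\psi>0$ near $t=0$. The function $u_*(x)=R^2\psi(x/R)$ has $g_{u_*}(\omega,t)=R^2g_\psi(\omega,t/R)$, and so lies in $\mathcal K$ for large $R$.

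**Proposition 7.** Let $f$ be smooth and $u\in\mathcal K$. Then $f$ is represented by a pair $(\mu,\beta)$ such that $\mu$ has compact support and $h_\mu-u$ is affine on $\Delta$.

**Proof.** We may assume $f\in C_c^\infty(\mathbb R^d)$. For small $\varepsilon>0$, let $\Psi(x,a)$ solve the wave equation with data on the graph of $\varepsilon f$:

$$\partial_a^2\Psi=\sum_j\partial_{x_j}^2\Psi,\qquad \Psi(x,\varepsilon f(x))=u(x),\qquad \partial_a\Psi(x,\varepsilon f(x))=0. \tag{10}$$

In the variables $x$ and $\tau=a-\varepsilon f(x)$, this is a Cauchy problem with data $(u,0)$ at $\tau=0$. Its coefficients tend to those of the wave operator as $\varepsilon\to0$, uniformly with all derivatives. We use the standard existence theorem, energy estimates and finite propagation speed for such equations (Sogge (2008), Chapter I). They give a unique smooth solution whose support and derivatives on $|\tau|\le1$ are bounded independently of small $\varepsilon$. Evaluating at $\tau=-\varepsilon f(x)$, we see that

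$$u_\varepsilon:=\Psi(\cdot,0)\to u,\qquad v_\varepsilon:=\partial_a\Psi(\cdot,0)\to0\qquad\text{in }C_c^\infty.$$

We now use the classical decomposition into plane waves (John (1955)):

$$\Psi(x,a)=\int_\Sigma g(\omega,\omega\cdot x-a)\,d\omega,\qquad g(\omega,t)=g_{u_\varepsilon}(\omega,t)-\int_0^tg_{v_\varepsilon}(\omega,t')\,dt'.$$

Indeed, both sides solve the wave equation. They have the same data at $a=0$ by (6), because terms which are odd in $(\omega,t)$ integrate to zero.

Fix $\varepsilon$ so small that $\partial_t^2g>0$ on $I$ and $\varepsilon\|f\|_\infty<1$. Let $\mu$ be the image of the positive measure $\varepsilon\,\partial_t^2g\,dt\,d\omega$ on $I$ under $(\omega,t)\mapsto L$, where $L(x)=(\omega\cdot x-t)/\varepsilon$. Taylor's formula for $g$ at $t=-2$, with integral remainder, gives an affine function $\ell$ and a number $\beta$ such that

$$\Psi(x,\varepsilon b)=\ell(x)+\beta b+\int[L(x)-b]^+\,d\mu(L)\qquad\text{for } x\in\Delta,\ |b|<1/\varepsilon.$$

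The derivative with respect to $b$ is $\beta-\mu\{L(x)>b\}$. It is strictly increasing, and by (10) it vanishes at $b=f(x)$. This proves (3). Setting $b=f(x)$ gives $u=\ell+h_\mu$. □

**Proof of Proposition 6.** (i) Choose the affine coordinates so that $\Delta$ lies in the unit ball and the quadratic part of $h$ is a positive multiple of $|x|^2$. Apply Proposition 7 to $f$ and $u_*$, and then Proposition 1 with point masses at $L_\pm$.

By (4), a suitable linear part of $L_+$ makes CVaR equal to $ch+c'$ with $c>0$. The condition $\mathbb E\xi=e$ then determines $L_-$ in terms of $L_+$. As the constant term of $L_+$ tends to $+\infty$, that of $L_-$ tends to $-\infty$. So we can achieve $L_-<f<L_+$ on $\Delta$, as required.

(ii) Write $h=c|x|^2+h_1$ with $c>0$ small. Then $h_1$ has positive definite Hessian on the closure of a bounded convex open set $W\supset\Delta$. We first approximate $h_1$ by functions $h_\mu$, and then remove the error with Proposition 7.

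For $y\in W$, let $L_y$ be the tangent affine function of $h_1$ at $y$. By Taylor's formula,

$$h_1(x)-L_y(x)=(y-x)^TG(x,y)(y-x),$$

where the matrix $G$ is smooth and uniformly positive definite. Let $x$ range over a compact neighbourhood $W'\subset W$ of $\Delta$. The map $y\mapsto z=G(x,y)^{1/2}(y-x)$ is a diffeomorphism near $y=x$, uniformly in $x$. Let $J(x,z)>0$ be the Jacobian of its inverse, and put

$$V_j(x,r)=\int_{|z|<1}|z|^jJ(x,rz)\,dz,\qquad j=0,2.$$

For small $r>0$, the set $\{y\in W: L_y(x)>h_1(x)-r^2\}$ has volume $r^dV_0(x,r)$. By the implicit function theorem, the equation $rV_0(x,r)^{1/d}=\rho$ has a smooth solution $r=r(x,\rho)$ for $\rho$ near zero, with $r(x,0)=0$.

For small $\rho>0$, let $\mu_\rho$ be the image of $\rho^{-d}\,dy$ on $W$ under $y\mapsto L_y$. Then $(\mu_\rho,1)$ represents the smooth function $f_\rho=h_1-r^2$, and

$$h_{\mu_\rho}=h_1-r^2V_2/V_0\qquad\text{on }W'.$$

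The right side is smooth in $(x,\rho)$ and equals $h_1$ at $\rho=0$. Let $\chi$ be a smooth cutoff, supported in $W'$ and equal to one on $\Delta$. Then $\chi\,(h_1-h_{\mu_\rho})\to0$ in $C_c^\infty$, so we can fix $\rho>0$ with

$$u=cu_*+\chi\,(h_1-h_{\mu_\rho})\in\mathcal K.$$

Apply Proposition 7 to $f_\rho$ and $u$, and add the resulting pair to $(\mu_\rho,1)$. The sum $(\mu,\beta)$ represents $f_\rho$, and $h_\mu-h$ is affine on $\Delta$. By Proposition 1 there is a bounded random affine function $L$ with $\mathrm{CVaR}=c_1h+\ell$, where $c_1>0$ and $\ell$ is affine. The CVaR function of $(L-\ell)/c_1$ is $h$. □

## 3. CONSEQUENCES FOR OPTIMAL PORTFOLIOS

The two programs of Pflug (2000) minimize VaR and CVaR over the same feasible set

$$\Delta_0=\{x\in\Delta:\ x^Te\ge m_0\},$$

where $e=\mathbb E\xi$ and $m_0$ is the required expected return. Their solutions can be prescribed independently of each other.

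**Proposition 8.** Let $e$ and $m_0$ be given. Let $F$ be a nonempty closed subset of $\Delta_0$, and let $x_0\in\Delta_0$. There is a bounded return vector with mean $e$ for which $F$ is the set of VaR-optimal portfolios and $x_0$ is the only CVaR-optimal portfolio.

**Proof.** Every closed set is the zero set of a smooth nonnegative function $f$. Apply Proposition 6 (i) to this $f$ and to $h(x)=|x-x_0|^2$. □

More generally, Proposition 6 (i) shows that every smooth minimization problem on $\Delta_0$ is a VaR problem with bounded returns, and that this remains so if the CVaR objective is required to be a paraboloid.

Two questions remain open. Proposition 2 does not decide the Hölder endpoint $s=k/2$ when $k$ is odd. It also does not determine the threshold if the returns are required to be bounded or integrable, although its negative part applies to these cases as well.
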